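# On max-$k$-sums and random deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd smoothed the sum of the $k$ largest of $n$ real numbers by perturbing them with independent Gumbel noise and taking expectations. He showed that the result is an explicit alternating combination of soft maxima, and that it overestimates the sum by at most $k\ln n$. We give a short, self-contained proof for all integers $0\le k\le n$. The idea is to delete entries at random and compute the expected value of the largest survivor in two ways. The formula is then read off from the binomial theorem, and no alternating sum has to be evaluated.

## 1 Introduction

Let $n\ge1$ and $N:=\{1,\dots,n\}$. For $y\in\mathbf R^n$, write $y_{[1]}\ge\dots\ge y_{[n]}$ for its sorted components. For an integer $0\le k\le n$, the max-$k$-sum of $y$ is

$$M^k(y):=\max_{|K|=k}\sum_{i\in K}y_i=y_{[1]}+\dots+y_{[k]}.$$

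(Here and below $K$ denotes a subset of $N$, and the superscript on $M$ is an index.) Let $\xi_1,\dots,\xi_n$ be independent copies of a Gumbel variable $\Xi$, with $P(\Xi>z)=\exp(-e^z)$. Todd [7] introduced the smoothing

$$\bar M^k(y):=E\,M^k(y-\xi)+kE\Xi. \tag{1}$$

Our subject is his main result on this function, Theorem 1 of [7]. It expresses $\bar M^k(y)$ in terms of the soft maxima

$$L_K(y):=\ln\Big(\sum_{i\notin K}e^{y_i}\Big),\qquad K\ne N,$$

and bounds the error of the approximation. The results of [7] on prox-functions and cones are not treated here.

The difficulty lies in the formula. Todd finds the expectation of each order statistic of $y-\xi$ by expanding and integrating a product of distribution functions. He simplifies the answer with an alternating binomial identity, proved by an involution due to Benjamin, and then sums over ranks. He also indicates a shorter route, in which the same binomial identity is used to verify an expansion of $M^k$ in maxima over subsets, and each maximum is replaced by a soft maximum. Once that replacement is justified by taking expectations, this is the simplest earlier proof we know.

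For a single rank, de Palma and Kilani [3] had already used an alternating binomial identity to extend the logit and logsum formulas of discrete choice theory. Identities for order statistics of arbitrary random variables are older still; see Balakrishnan, Bendre, and Malik [1].

We keep the reduction to maxima over subsets from [3, 7], but replace the combinatorics by one observation. If each entry is deleted independently with probability $p$, then the entry of rank $j$ is the first to survive with probability $p^{j-1}(1-p)$. This gives a generating function for all the max-$k$-sums at once.

The observation has relatives elsewhere. Kawaguchi and Lu [5] and Gladin, Popova, and Babinskii [4] write the expected maximum over a random subset of fixed size as a weighted sum of order statistics. Using a generating function in place of inclusion–exclusion is also a standard device; see Wilf [8, Section 4.2].

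Section 2 contains the whole proof. Section 3 compares it with the earlier arguments and recovers their intermediate results as by-products.

## 2 Evaluating the smoothing by random deletion

We center the noise by setting $\eta_i:=E\Xi-\xi_i$. Then $E\eta_i=0$, and (1) becomes

$$\bar M^k(y)=E\,M^k(y+\eta).$$

Both tails of $\Xi$ decay at least exponentially, so all expectations below are finite.

We need just one property of the Gumbel distribution. It is classical (see Luce and Suppes [6] for its background in choice theory, and Blondel and Roulet [2] for a recent account), and we include the usual proof.

**Proposition 1** *For $y\in\mathbf R^n$ and $K\neq N$,*

$$E\max_{i\notin K}(y_i+\eta_i)=L_K(y).$$

**Proof:** Write $L:=L_K(y)$. By independence, for every real $z$,

$$P\Big(\min_{i\notin K}(\xi_i-y_i)>z\Big)=\prod_{i\notin K}\exp(-e^{z+y_i})=\exp(-e^{z+L})=P(\Xi-L>z).$$

Thus $\max_{i\notin K}(y_i-\xi_i)$ has the distribution of $L-\Xi$. Take expectations and add $E\Xi$. □

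The next statement concerns a fixed vector.

**Proposition 2** *For $x\in\mathbf R^n$ and $0<p<1$,*

$$\sum_{j=1}^n p^{j-1}(1-p)\,x_{[j]}=\sum_{K\ne N}p^{|K|}(1-p)^{n-|K|}\max_{i\notin K}x_i. \tag{2}$$

**Proof:** Rank the entries of $x$ from largest to smallest, breaking ties arbitrarily. Delete each entry independently with probability $p$, and record the largest surviving value, or $0$ if nothing survives.

Both sides of (2) are the expectation of the recorded value. On the left, $p^{j-1}(1-p)$ is the probability that the first survivor has rank $j$. On the right, $p^{|K|}(1-p)^{n-|K|}$ is the probability that the set of deleted indices is $K$. □

Todd's theorem follows.

**Theorem 1** *Let $y\in\mathbf R^n$, and let $k$ be an integer with $0\le k\le n$. The Gumbel smoothing (1) satisfies*

*a)*

$$\bar M^k(y)=\sum_{|K|<k}(-1)^{k-|K|-1}\binom{n-|K|-2}{k-|K|-1}\ln\Big(\sum_{i\notin K}e^{y_i}\Big),$$

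*with the conventions that $\binom{-1}{0}=1$ and that $\binom ab=0$ for $0\le a<b$;*

*b)*

$$M^k(y)\le\bar M^k(y)\le M^k(y)+k\ln n.$$

**Proof:** For $k=0$ every expression is zero, so let $k\ge1$.

a) Let $\mu_j$ be the expectation of $(y+\eta)_{[j]}$. Put $x=y+\eta$ in (2), take expectations using Proposition 1, and divide by $(1-p)^2$:

$$(1+p+p^2+\cdots)\sum_{j=1}^n\mu_jp^{j-1}=\sum_{K\ne N}p^{|K|}(1-p)^{n-|K|-2}L_K(y). \tag{3}$$

The two sides are power series in $p$ that converge and agree for $0<p<1$, so they have the same coefficient of $p^{k-1}$. On the left it is $\mu_1+\dots+\mu_k=\bar M^k(y)$. On the right, only sets with $|K|<k$ contribute, and the binomial theorem gives the sum in (a).

(Among these sets, the exponent $n-|K|-2$ is negative only when $|K|=n-1$ and $k=n$. We then need the constant term of $(1-p)^{-1}$, which is $1=\binom{-1}{0}$.)

b) Here we follow Todd's argument. If $K$ is a set of size $k$ attaining $M^k(y)$, then

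$$M^k(y)+\sum_{i\in K}\eta_i\;\le\;M^k(y+\eta)\;\le\;M^k(y)+k\max_{i\in N}\eta_i.$$

Take expectations, using $E\eta_i=0$ and, from Proposition 1, $E\max_i\eta_i=L_\emptyset(0)=\ln n$. □

In particular, (a) shows that $\bar M^k$ is infinitely differentiable.

**Example.** For $n=3$, omitting the argument $y$, the right-hand side of (3) is

$$(1-p)L_\emptyset+p\,\big(L_{\{1\}}+L_{\{2\}}+L_{\{3\}}\big)+\frac{p^2}{1-p}\,(y_1+y_2+y_3).$$

The coefficients of $1$, $p$, and $p^2$ give

$$\bar M^1=L_\emptyset,\qquad \bar M^2=L_{\{1\}}+L_{\{2\}}+L_{\{3\}}-L_\emptyset,\qquad \bar M^3=y_1+y_2+y_3.$$

## 3 Final notes

Both derivations in [7] rest on the identity

$$\sum_{j=0}^{r}(-1)^{r-j}\binom nj\binom{n-1-j}{r-j}=1,\qquad 0\le r<n, \tag{4}$$

which is equation (8) there. The shorter derivation starts from the proposed expansion

$$M^k(x)=\sum_{|K|<k}(-1)^{k-|K|-1}\binom{n-|K|-2}{k-|K|-1}\max_{i\notin K}x_i, \tag{5}$$

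which is equation (9) there. It counts, for each rank and each cardinality, the sets $K$ that contribute, and then evaluates the resulting sum by reindexing it as an instance of (4). One could obtain (4) from the Chu–Vandermonde convolution instead of an involution. Even then, that route needs the coefficients in advance, the count, and a summation identity.

The proof in Section 2 needs none of these. Each coefficient appears directly, as a single term in the expansion of a power of $1-p$. The proof also accounts for the upper index $n-|K|-2$. The survivors supply $n-|K|$ factors of $1-p$, one division by $1-p$ isolates the order statistics, and a second forms their partial sums.

The intermediate results of the earlier proofs now follow from (2). Dividing it by $(1-p)^2$ and comparing coefficients gives (5). Dividing it by $1-p$ instead gives, for $1\le k\le n$,

$$x_{[k]}=\sum_{|K|<k}(-1)^{k-|K|-1}\binom{n-|K|-1}{k-|K|-1}\max_{i\notin K}x_i. \tag{6}$$

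For $x=(1,\dots,1)$ and $k=r+1$, this is (4). For $x=y+\eta$, taking expectations replaces each maximum in (6) by $L_K(y)$ and yields $\mu_k$. Subtracting $E\Xi$ then gives the expectation of the $k$th largest $y_i-\xi_i$, which is Proposition 2 of [7]; compare the ordered logsum formulas of [3].
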